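# DECENTRALIZED PHASE RETRIEVAL: A SHARP COMMUNICATION THRESHOLD FOR CERTIFYING RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $M\sim\alpha d$ real Gaussian phaseless measurements, $\alpha>1$, stored across $K$ nodes, and ask how many bits the nodes must exchange to certify an estimate. A certificate must be sound on every dataset and must account for all signals of norm between $1/2$ and $2$ that fit the amplitudes within a tolerance $\eta>0$. For the weakest useful claim, that every such signal is correlated with the estimate, we find the exact boundary

$$\eta_\star(\alpha)=\Big(\sqrt{(1-2/\pi)(1-1/\alpha)}-\sqrt{2/(\pi\alpha)}\Big)_+ .$$

Below it, $O(Kd\log^3d)$ bits suffice on any connected network. Above it, every protocol needs $\Omega(d^2)$ bits, regardless of rounds and local computation, provided each node holds at most $\delta(\alpha,\eta)d$ measurements. The boundary vanishes exactly when $\alpha\le\pi/(\pi-2)\approx2.75$, while message passing is known to recover the signal above $\alpha\approx1.13$. Between these ratios, such a network can find the signal cheaply, but certifying it costs as much, in order, as pooling the quantized data. For $\alpha$ above an absolute constant, we also certify entry into neighborhoods of inverse-polynomial radius with $O(Kd\log^3d)$ bits.

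## 1 INTRODUCTION

In phase retrieval, an unknown vector is reconstructed from the absolute values of its inner products with known sensing vectors. When measurements are collected at different sites, it is natural to leave them there and exchange only short messages. Anonymous (2027) analyzes such a method on a peer-to-peer network. That work proves finite-accuracy recovery, and exact convergence once the iterates are near a solution. It leaves open a computable rule certifying that this neighborhood has been reached.

We ask what a certificate costs. Suppose the nodes have agreed on a vector that fits their data, and wish to conclude that no very different vector also fits. If the Gaussian model is taken on trust, a small residual is enough. A certificate must instead draw the conclusion from the stored data, and must refuse when the conclusion is false.

This task has its own phase transition, well above the one for recovery. Theorem 1 locates it for certificates of nontrivial correlation at a fixed positive tolerance. If $\alpha\le\pi/(\pi-2)$ and local batches are small enough, a protocol with $o(d^2)$ bits cannot exclude a competing signal *orthogonal* to its estimate. This holds even when every node is handed the true signal. Above that ratio, and for small enough tolerance, a reweighted eigenvalue test succeeds. The lower bound follows from Theorem 2, which constructs datasets that contain a second approximate solution yet look Gaussian to every subquadratic protocol. Proposition 4 shows that quadratic cost is the right order at small tolerance. Proposition 5 gives high-accuracy certificates at a large constant oversampling ratio.

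### 1.1 Related work

**Recovery thresholds.** For noiseless real Gaussian measurements, the information-theoretic threshold is $\alpha=1$ and the threshold of approximate message passing is about $1.13$ (Barbier et al., 2019). Mondelli & Venkataramanan (2021) analyze spectral initialization. Chen et al. (2026) show that, above this threshold, a random start reaches any fixed accuracy in $O(\log d)$ iterations. An iteration exchanges a constant number of $d$-vectors per node. These guarantees hold over the Gaussian ensemble and do not certify a given dataset.

**Certificates.** Weighted covariance matrices serve as dual certificates for PhaseLift (Candès et al., 2013; Candès & Li, 2014), and our eigenvalue tests follow that idea. Requiring soundness on all inputs and success on typical ones follows Bandeira (2016). Tian et al. (2021) verify dual certificates over a network in pose-graph optimization. These works construct certificates and do not prove communication lower bounds.

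**Quiet planting.** The closest conceptual precedent is Bandeira et al. (2020). They hide a structured vector in an extreme eigenspace and obtain hardness of certification, conditional on the low-degree conjecture. We borrow the strategy of planting inside a solution of a semidefinite relaxation. Our planting uses rotations within nodes, and the resulting communication bound is unconditional.

**Communication and memory lower bounds.** Distributed data-processing and related methods give lower bounds for estimation and planted detection (Braverman et al., 2016; Dudeja & Hsu, 2024; Garg et al., 2026). Pensia et al. (2027) treat a hidden non-Gaussian direction in a single streaming pass. Our hidden direction depends on the pooled sensing matrix, and interaction is unlimited. The proof combines a low-degree likelihood calculation (Hopkins, 2018) with polynomial approximation on rectangles, in the spirit of Sherstov (2011). Klartag & Regev (2011) analyze rectangles by spherical harmonics. Analytic semigroups and conformal maps are used for polynomial inequalities by Eskenazis & Ivanisvili (2020). We know of no earlier superlinear communication lower bound for certifying Gaussian phase retrieval.

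## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Measurements and approximate fits

The rows $a_j$ of $A\in\mathbb R^{M\times d}$ and the amplitudes $y\in[0,\infty)^M$ are divided among $K$ nodes by a fixed partition. Node $i$ holds $m_i\ge1$ rows. We let $d\to\infty$ with $M/d\to\alpha>1$.

The data are *Gaussian* if $A$ has independent standard normal entries and $y=|Ax_\star|$ for a fixed unit vector $x_\star$. For any dataset, an *$\eta$-fit* is a vector $x$ satisfying

$$\tfrac12\le\|x\|\le2,\qquad \operatorname{res}(x):=M^{-1/2}\big\||Ax|-y\big\|\le\eta .$$

We write $\mu=\sqrt{2/\pi}$ for the mean of a Gaussian amplitude, and set

$$\alpha_c=\frac1{1-\mu^2}=\frac{\pi}{\pi-2},\qquad \eta_\star(\alpha)=\Big(\sqrt{(1-\mu^2)(1-1/\alpha)}-\frac{\mu}{\sqrt\alpha}\Big)_+ .\tag{1}$$

Thus $\eta_\star(\alpha)>0$ exactly when $\alpha>\alpha_c$. "With high probability" means with probability $1-o(1)$.

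### 2.2 Protocols and certificates

Lower bounds are proved in the blackboard model. Nodes write bits that everyone can read, and the transcript determines the next speaker. Randomness and local computation are free, and the cost is the maximum transcript length. A peer-to-peer protocol with a fixed message schedule is a special case.

All nodes know a unit candidate $u$. For $\rho\in[0,1)$, an *$(\eta,\rho)$-certifier* is a protocol with two properties.

- **Soundness.** On every input $(A,y,u)$ having an $\eta$-fit $x$ with $|\langle x,u\rangle|\le\rho\|x\|$, it accepts with probability at most $1/3$.
- **Completeness.** On Gaussian data with $u=x_\star$, it accepts with probability at least $2/3$.

Every $(\eta,\rho)$-certifier is also an $(\eta,0)$-certifier, so $\rho=0$ is the easiest case.

## 3 ALGORITHM

For $q>0$ and $y\ge0$, the inequality $2|t|\le t^2/q+q$ gives $(|t|-y)^2\ge(1-y/q)t^2+y^2-yq$. Hence any positive numbers $q_j$ yield the deterministic bound

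$$\operatorname{res}(x)^2\ge x^\top Hx+\chi,\qquad H=\frac1M\sum_j\Big(1-\frac{y_j}{q_j}\Big)a_ja_j^\top,\qquad \chi=\frac1M\sum_j(y_j^2-y_jq_j).\tag{2}$$

For $\alpha>\alpha_c$, we shrink each amplitude toward a common value:

$$q_j=(1-\theta)y_j+\theta\lambda,\quad \lambda=\mu+\sqrt{\frac{1-\mu^2}{\alpha-1}},\quad \beta=\sqrt{\frac{(1-\mu^2)\alpha}{\alpha-1}},\quad \theta=1-\frac{\lambda}{\beta\sqrt\alpha}.\tag{3}$$

**Algorithm 1** Reweighted eigenvalue certificate

**Require:** Local data; candidate $u$; a small margin $\kappa>0$.

1. Reject if any entry of $A$ or $y$ exceeds $d$ in absolute value.
2. Each node computes its values $q_j$.
3. Test $\|A^\top A/M\|\le5$, with relaxed bound $6$.
4. Test $H\succeq-\kappa I$ on $u^\perp$, with relaxed bound $-2\kappa$.
5. Test $\chi\ge\eta_\star^2-\kappa$, with relaxed bound $\eta_\star^2-2\kappa$.
6. Accept if all tests pass.

A test passes when its stated bound holds, and passes with probability at most $1/10$ when its relaxed bound fails. Appendix B implements the tests by power iteration along a spanning tree.

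## 4 MAIN RESULTS AND ANALYSIS

### 4.1 The certification threshold and its interpretation

**Theorem 1 (Sharp threshold).** *Fix $\alpha>1$ and $\eta>0$, and let $d$ be large.*

*(a) If $\eta>\eta_\star(\alpha)$, there are $\delta,c>0$, depending only on $\alpha$ and $\eta$, such that every $(\eta,0)$-certifier uses at least $cd^2$ bits whenever $\max_im_i\le\delta d$.*

*(b) If $\eta<\eta_\star(\alpha)$, there are $\kappa,\rho>0$ for which Algorithm 1 is an $(\eta,\rho)$-certifier. It uses $O(Kd\log^3d)$ bits for any partition and any connected network. On Gaussian data, with high probability it accepts every candidate within a fixed positive distance of $\pm x_\star$.*

Part (a) follows from a stronger statement about the data.

**Theorem 2 (A hidden orthogonal fit).** *Fix $\alpha>1$ and $\eta>\eta_\star(\alpha)$. There are $\delta,c>0$ such that, for every unit $x_\star$ and every partition with $\max_im_i\le\delta d$, some distribution of $A$, with $y=|Ax_\star|$, has the following properties.*

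*(i) With high probability there is an $\eta$-fit orthogonal to $x_\star$.*

*(ii) For every protocol using at most $cd^2$ bits, even one given $x_\star$, the transcript laws under this distribution and under Gaussian data are within total variation $o(1)$.*

*Both estimates are uniform over partitions and protocols.*

**Remark 3 (Scope).** Balanced partitions satisfy the batch condition once $K$ exceeds a constant depending on $\alpha$ and $\eta$. Theorem 2 also covers methods that produce their own candidate. A subquadratic method that returns a vector near $\pm x_\star$ and declares success on Gaussian data does so, with asymptotically the same probability, on data containing an orthogonal fit.

### 4.2 Why certification fails

Consider $\alpha<\alpha_c$. The matrix $A$ admits a Gaussian random vector $x'\perp x_\star$ for which $\langle a_j,x'\rangle$ has variance close to $y_j^2$. This vector matches the intensities on average. A single draw does not fit them, because its projections are Gaussian rather than close to $\pm y_j$.

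We repair this by changing the data. Within each node, collect rows of similar amplitude and mix them by an orthogonal matrix, leaving their components along $x_\star$ unchanged. Haar-distributed matrices preserve the Gaussian law exactly. Matrices that turn the projections of $x'$ toward sign vectors make $x'$ an approximate solution.

It remains to hide the choice of rotations. A transcript confines the nodes' inputs to a product set. We show that, on a large product set, the likelihood ratio is bounded below by a low-degree approximation, up to an exponentially small error. Random signs match three Gaussian moments, so this approximation is close to one in mean square. Appendix C proves these two claims, and Appendix D constructs $x'$.

### 4.3 Quadratic protocols and certified basin entry

The obstruction is one of communication, since the pooled data do support a certificate.

**Proposition 4 (Quadratic cost suffices).** *For every $\alpha>1$, $\rho<1$ and sufficiently small fixed $\eta>0$, there is a blackboard $(\eta,\rho)$-certifier using $O(d^2)$ bits.*

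Thus the blackboard cost is $\Theta(d^2)$ for $1<\alpha\le\alpha_c$, small tolerance and small batches. With more measurements, even high accuracy is cheap.

**Proposition 5 (Certified basin entry).** *There are absolute constants $\alpha_1,\eta_0,C$ with the following property. Fix $\alpha\ge\alpha_1$ and $p>0$, and let $d^{-p}\le\eta\le\eta_0$. On any connected network, some protocol uses $O(Kd\log^3d)$ bits and satisfies:*

*(i) On Gaussian data, with high probability it accepts every $u$ within $\eta/3$ of $\pm x_\star$.*

*(ii) On any input having an $\eta$-fit farther than $C\sqrt\eta$ from both $u$ and $-u$, it accepts with probability at most $1/3$.*

## 5 CONCLUSION AND LIMITATIONS

For networks with small local batches, we have determined the tolerance up to which nontrivial correlation can be certified with subquadratic communication. A reweighted eigenvalue test attains it. The tolerance first becomes positive at oversampling ratio $\pi/(\pi-2)$, more than twice the ratio needed for recovery.

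The lower bound requires a fixed positive tolerance, and the permitted batch fraction depends on that tolerance. It does not cover certificates that exclude only exact solutions. The threshold is sharp for nontrivial correlation. For high accuracy, we only place it between $\pi/(\pi-2)$ and an absolute constant. Complex and structured measurements are not treated.

## REFERENCES

Anonymous. Decentralized phase retrieval: Statistical guarantees and communication complexity. Submission to ICLR, 2027.

A. S. Bandeira. A note on probably certifiably correct algorithms. *Comptes Rendus Mathématique*, 2016.

A. S. Bandeira, D. Kunisky, and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. In *ITCS*, 2020.

J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

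M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

E. J. Candès and X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Foundations of Computational Mathematics*, 2014.

E. J. Candès, T. Strohmer, and V. Voroninski. PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming. *Communications on Pure and Applied Mathematics*, 2013.

Y. Chen, Y. Shen, and X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654, 2026.

R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*, 2024.

A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 2020.

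S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 1988.

S. B. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In *STOC*, 2011.

M. Mondelli and R. Venkataramanan. Approximate message passing with spectral initialization for generalized linear models. In *AISTATS*, 2021.

A. Pensia, D. Gupta, K. A. Verchand, V. Sharan, and A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591, 2027.

A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 2011.

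J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 1995.

E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. In *COLT*, 2015.

Y. Tian, K. Khosoussi, D. M. Rosen, and J. P. How. Distributed certifiably correct pose-graph optimization. *IEEE Transactions on Robotics*, 2021.

## A Parameters and a weighted covariance bound

Let $Y$ be the absolute value of a standard normal variable. For $\alpha>\alpha_c$, substitution in (3) gives $0<\theta<1$, $\mu<\lambda<1/\mu$, and

$$\beta^2=\mathbb E(\lambda-Y)^2,\qquad \lambda-\mu=\frac{\beta}{\sqrt\alpha},\qquad(1-\theta)\beta=\frac{\lambda}{\sqrt\alpha},\qquad\theta\beta=\eta_\star.\tag{4}$$

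Consequently $1-\lambda\mu=\beta^2-\lambda(\lambda-\mu)=\theta\beta^2$.

**Lemma 6.** *Let $\Gamma$ be an $m\times(d-1)$ standard Gaussian matrix with $m=\Theta(d)$. Let $W$ be an independent diagonal matrix whose entries are i.i.d. copies of a bounded variable $w$. Suppose $t>0$, $1+tw>0$, and $w/(1+tw)$ is integrable. Then*

$$\lambda_{\min}(\Gamma^\top W\Gamma)\ge m\,\mathbb E\frac{w}{1+tw}-\frac dt-o_{\mathbb P}(d).$$

*Proof.* Let $x$ range over the unit sphere, and let $\|v\|\le C_1\sqrt d$ and $\|p\|\le C_2\sqrt d$. For independent standard Gaussian vectors $g,h$, define

$$\Phi=\min_{x,v}\max_p\{p^\top(\Gamma x-v)+v^\top Wv\},$$

$$\phi=\min_{x,v}\max_p\{p^\top(g-v)+\|p\|h^\top x+v^\top Wv\}.$$

The Gaussian min–max comparison (Gordon, 1988; Thrampoulidis et al., 2015) gives $\mathbb P(\Phi<a)\le2\mathbb P(\phi\le a)$ for all $a$. This direction requires no convexity.

For large $C_1$, choosing $v=\Gamma x$ shows that $\Phi\le\lambda_{\min}(\Gamma^\top W\Gamma)$ with high probability. For large $C_2$, with high probability

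$$\begin{aligned}\phi&=\min_v\{v^\top Wv+C_2\sqrt d\,(\|g-v\|-\|h\|)_+\}\\&\ge\min_v\{v^\top Wv+(\|g-v\|^2-\|h\|^2)/t\}\ \ge\ \sum_j\frac{w_jg_j^2}{1+tw_j}-\frac{\|h\|^2}t .\end{aligned}$$

The law of large numbers finishes the proof. □

## B Proofs of the upper bounds

**Lemma 7 (Distributed norm test).** *Let $N=\sum_iN_i$, where node $i$ knows a symmetric $d\times d$ matrix $N_i$ with polynomially bounded entries. For constants $0<a<a'$, there is an $O(Kd\log^3d)$-bit protocol that accepts if $\|N\|\le a$, and accepts with probability at most $1/10$ if $\|N\|\ge a'$.*

*Proof.* Round each $N_i$ to a grid of mesh $d^{-5}$, which changes $\|N\|$ by $o(1)$. Fix $a<a_1<a_2<a'$ and $L=O(\log d)$ with $a_1^L\sqrt d<a_2^L/2$.

The root of a spanning tree draws a random sign vector $g$. The network computes $N^Lg$ exactly, using $L$ broadcasts and sums with $O(\log^2d)$ bits per entry. The trial passes if $\|N^Lg\|<a_2^L/2$, which always holds when $\|N\|\le a$.

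For any unit $v$, the Paley–Zygmund inequality gives $\mathbb P(|\langle g,v\rangle|\ge1/2)\ge3/16$. Apply this to a leading eigenvector and require twelve independent trials to pass. □

Scalar tests only require rounded sums. Given a constant bound $\|H\|<L_0$, a lower eigenvalue test on $u^\perp$ is a norm test for $P_u(L_0I-H)P_u$, where $P_u=I-uu^\top$. In both applications below, such a bound follows from the relaxed bound on $\|A\|$.

### B.1 Proof of Theorem 1(b)

The weights $w_j=1-y_j/q_j$ lie in $[-\theta/(1-\theta),1]$. If a relaxed bound fails, the first such test rejects with probability at least $9/10$. Otherwise $\|H\|$ is bounded by a constant. For $\|x\|\le2$ and $|\langle x,u\rangle|\le\rho\|x\|$, inequality (2) then gives

$$\operatorname{res}(x)^2\ge\eta_\star^2-10\kappa-C\rho.$$

This exceeds $\eta^2$ for small $\kappa,\rho$, proving soundness.

On Gaussian data, $\chi\to\theta(1-\lambda\mu)=\eta_\star^2$ and $\|A^\top A/M\|\to(1+\alpha^{-1/2})^2<4$ in probability. The restriction of $A$ to $x_\star^\perp$ is independent of $y$. Apply Lemma 6 with $t=(1-\theta)/\theta$, for which $1+tw_j=\lambda/q_j$. By (4), the smallest eigenvalue of $H$ on $x_\star^\perp$ is at least

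$$\frac{\theta(\lambda-\mu)}{\lambda}-\frac{\theta}{(1-\theta)\alpha}-o_{\mathbb P}(1)=-o_{\mathbb P}(1).$$

Since $\|H\|$ is bounded, step 4 passes for every $u$ sufficiently close to $\pm x_\star$. □

### B.2 Proof of Proposition 4

The nodes round every entry independently and without bias to a grid of mesh $\eta/C$. They write the results in a prefix code, rejecting if the length exceeds $C_{\alpha,\eta}d^2$. Gaussian data meet this limit with high probability.

The rounding errors are independent, centered and bounded. For every input, with high probability, they change $\operatorname{res}(x)$ by at most $2\eta$ uniformly over $\|x\|\le2$. Accept if the rounded data have no $3\eta$-fit with $|\langle x,u\rangle|\le\rho\|x\|$. This is sound.

For completeness, we exclude such a $5\eta$-fit for Gaussian data with $u=x_\star$. The vectors in question have distance at least $\epsilon=\sqrt{1-\rho^2}/2$ from the line through $x_\star$. They admit an $\eta$-net of size $(C/\eta)^d$. For a net point $x$, condition on $Ax_\star$ and sum the Gaussian small-ball bound over sign patterns:

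$$\mathbb P\{\operatorname{res}(x)\le8\eta\}\le2^M(C\eta/\epsilon)^M .$$

Since $\alpha>1$, the union bound tends to zero for small $\eta$. The bound $\|A\|\le3\sqrt M$ transfers the conclusion from the net. □

### B.3 Proof of Proposition 5

Begin with step 1 of Algorithm 1. Let $w^0(y)=\mathbf 1\{y\le1\}-\mathbb E[Y^2\mathbf 1\{Y\le1\}]$ and $c_0=\mathbb Ew^0(Y)>0$. For $\|e\|_\infty\le c_0/8$, put

$$H(e)=M^{-1}\sum_j(w^0(y_j)+e_j)a_ja_j^\top .$$

For Gaussian data and large $\alpha$, the following hold with high probability:

$$\|A\|^2\le2M,\qquad\|H(0)-c_0(I-x_\star x_\star^\top)\|\le C/\sqrt\alpha,$$

$$M^{-1}\sum_j|\langle a_j,x_\star\rangle\langle a_j,h\rangle|\ge0.4\|h\|\quad\text{for all }h.$$

The first two are standard covariance concentration. The last follows from Candès et al. (2013, Lemma 3.2): for $M\ge Cd$, with high probability $M^{-1}\sum_j|a_j^\top Xa_j|\ge0.8\|X\|$ for all symmetric $X$ of rank at most two.

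Take $\alpha_1$ large and $\eta_0$ small, and let $u$ be as in (i). Then every $H(e)$ is at least $c_0/2$ on $u^\perp$. By its support function, the convex set $\{H(e)u\}$ contains a ball of absolute radius $c_1>0$ about zero. It lies in a ball of absolute radius $C_1$.

Start from $e=0$. Given $v=H(e)u$, the nodes set $e'_j=-(c_0/8)\operatorname{sign}(\langle a_j,u\rangle\langle a_j,v\rangle)$, so that $\langle H(e')u,v\rangle\le-c_1\|v\|$. They replace $e$ by $(1-t)e+te'$, with $t=\min\{1/2,c_1\|v\|/(2C_1^2)\}$. This multiplies $\|v\|^2$ by at most $1-c_1^2/(4C_1^2)$. After $O(\log d)$ steps, performed with $O(\log d)$ bits per entry, $\|v\|\le\eta/2$.

For the resulting $H=H(e)$, test with margins the bounds

$$\|A\|^2\le6M,\quad H\succeq\tfrac{c_0}4I\text{ on }u^\perp,\quad\|Hu\|\le\eta,\quad\operatorname{res}(u)\le\eta,\quad\|Au\|^2\ge M/2 .$$

The preceding estimates prove (i).

Now suppose these bounds hold on an arbitrary input, and let $x$ be an $\eta$-fit. Then $\||Ax|-|Au|\|\le2\eta\sqrt M$. The weights are bounded on every input, so Cauchy–Schwarz gives $|x^\top Hx-u^\top Hu|\le C\eta$. Hence $\|P_ux\|^2\le C\eta$. Comparing $|Ax|$ with $|Au|$ again gives $\big||\langle x,u\rangle|-1\big|\le C\sqrt\eta$, proving (ii). □

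## C Hidden rotations are invisible to short protocols

Fix integers $G\ge2$ and $J\ge1$, and constants $c_0,\vartheta\in(0,1)$. Constants in this appendix may depend on these four numbers. For $i\le G$ and $l\le J$, let $c_0d\le n_{il}\le d$. Give $\Omega_i=\prod_lS^{n_{il}-1}$ its uniform probability measure. Player $i$ holds $O_i\in\prod_lO(n_{il})$, which acts on $\Omega_i$. Let $Q=\prod_iQ_i$ be Haar measure on these inputs.

Let $\Pi_k$ project onto spherical harmonics of degree $k$. On a product of spheres, it projects onto total degree $k$. The Poisson operator $\mathcal P_z=\sum_kz^k\Pi_k$ commutes with rotations and is a symmetric Markov operator for $0\le z\le1$. Write $\mathcal P=\mathcal P_{1-\vartheta}$.

On a sphere $S^{n-1}$, let $\nu$ be the density of $t/\|t\|$, where

$$t=\sqrt{1-\vartheta}\,\sigma+\sqrt\vartheta\,g .$$

Here $\sigma$ is a uniform sign vector and $g$ is an independent standard Gaussian. Let $\nu_i$ be the product of these densities on $\Omega_i$.

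Let $(\xi_1,\dots,\xi_G)$ have **any** joint law for which each $\xi_i$ is uniform on $\Omega_i$. Independently draw $\zeta_i$ with density $\mathcal P\nu_i$. Then draw each $O_i$ independently from Haar measure conditioned on $O_i\xi_i=\zeta_i$. The resulting law $P$ satisfies

$$\frac{dP}{dQ}(O)=\mathbb E_\xi\prod_i(\mathcal P\nu_i)(O_i\xi_i).\tag{5}$$

A Poisson step from a unit vector has inner product with that vector of mean $1-\vartheta$ and variance at most $1/n$. This follows from the action of $\mathcal P$ in degrees one and two. Thus, with high probability, every component satisfies

$$\|\sqrt{n_{il}}\,\zeta_{il}-\sigma_{il}\|\le4\sqrt{\vartheta n_{il}}.\tag{6}$$

**Proposition 8.** *There is $c>0$ such that every partition of the input space into at most $e^{cd^2}$ measurable product sets $R=\prod_iR_i$ satisfies $\sum_R|P(R)-Q(R)|=o(1)$. The estimate is uniform over the partition, the dimensions $n_{il}$ and the law of $\xi$.*

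### C.1 Densities induced by a large set

For a set $R_i$, let $f_i(\xi)=\mathbb E_{Q_i}[\nu_i(O\xi)\mid O\in R_i]$. This is the density of $O^\top\zeta$ when $O\sim Q_i(\cdot\mid R_i)$ and $\zeta\sim\nu_i$ are independent.

**Lemma 9.** *Suppose $Q_i(R_i)\ge e^{-b}$, $r$ is an integer, and $1\le r\le s\le d/C$. With $\Lambda=b/r+Cr+Cs^{3/2}/\sqrt d$,*

$$\int f_i\,\mathbf 1\{f_i>2e^\Lambda\}\le2e^{b/r-s}.$$

*Proof.* First consider one sphere $S^{n-1}$ and a subspace $V$ of dimension $j<r$. We compare $v=P_Vt/\|t\|$ with the projection of a uniform vector.

The bound $\mathbb Ee^{\langle h,t\rangle}\le e^{\|h\|^2/2}$ implies $\mathbb Ee^{\|P_Vt\|^2/4}\le2^{j/2}$. Together with Bernstein's inequality for $\|t\|^2$, it shows that, outside an event of probability $e^{-s}/J$,

$$n\|v\|^2\le Cs,\qquad|\varrho/\sqrt n-1|\le\epsilon:=C\sqrt{s/n},\qquad\text{where }\varrho=\|P_{V^\perp}t\|.\tag{7}$$

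Given $\sigma$ and $\varrho$, the vector $p=P_Vt$ is Gaussian with mean $m_\sigma=\sqrt{1-\vartheta}P_V\sigma$ and covariance $\vartheta I$. Also $p=\varrho v/\sqrt{1-\|v\|^2}$. Under (7), this change of variables has Jacobian at most $C^{j+1}n^{j/2}$. For $h=\sqrt n\,v$,

$$-\frac{\|p-m_\sigma\|^2}{2\vartheta}\le-\langle h,p-m_\sigma\rangle+\frac\vartheta2\|h\|^2,\qquad\langle h,p\rangle\ge(1-\epsilon)\|h\|^2 .$$

Average using $\mathbb Ee^{\langle h,m_\sigma\rangle}\le e^{(1-\vartheta)\|h\|^2/2}$. The density of $v$, restricted to (7), is then at most

$$C^{j+1}n^{j/2}\exp\{-(1/2-\epsilon)n\|v\|^2\}.$$

On the same range, the projection of a uniform vector has density

$$\frac{\Gamma(n/2)}{\pi^{j/2}\Gamma((n-j)/2)}(1-\|v\|^2)^{(n-j-2)/2}\ge(n/C)^{j/2}e^{-n\|v\|^2/2-n\|v\|^4}.$$

The ratio is at most $\exp(Cr+Cs^{3/2}/\sqrt d)$.

Now let $O$ be Haar and let $\zeta^1,\dots,\zeta^r$ be independent with density $\nu_i$. Condition on the pairs $(\zeta^a,O^\top\zeta^a)$ for $a<k$. In each of the $J$ factors, $O^\top$ is fixed on the span $V$ of the earlier vectors and is a uniform isometry on $V^\perp$. Hence the conditional law of $O^\top\zeta^k$ depends only on the law of the projections $P_V\zeta^k$. It would be uniform if $\zeta^k$ were uniform.

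For $S\subseteq\Omega_i$ of measure $|S|$, the conditional probability of $O^\top\zeta^k\in S$ is therefore at most $e^{\Lambda-b/r}|S|+e^{-s}$. With $F(O)=\mathbb P_\zeta(O^\top\zeta\in S)$, this gives

$$\mathbb E_{Q_i}F^r\le(e^{\Lambda-b/r}|S|+e^{-s})^r .$$

By Hölder's inequality, $\int_Sf_i=\mathbb E[F\mid R_i]\le e^\Lambda|S|+e^{b/r-s}$. For $S=\{f_i>2e^\Lambda\}$, the first term is at most $\frac12\int_Sf_i$. □

### C.2 Low-degree approximation

**Lemma 10.** *For every $D$ there is an operator $T=\sum_{k\le D}\tau_k\Pi_k$ on $\Omega_i$, with real coefficients, $\tau_0=1$ and $|\tau_k|\le C$, such that*

$$\|T-\mathcal P\|_{L^G\to L^G}\le Ce^{-c_1D}.$$

*Here $C,c_1>0$ do not depend on $D$ or $d$.*

*Proof.* A symmetric Markov semigroup extends to a contraction on $L^p$, $1<p<\infty$, for complex times in the sector $|\arg t|<\frac\pi2(1-|1-2/p|)$ (Stein, 1970, Chapter III). Apply this to $\mathcal P_{e^{-t}}$ with $p=G$. The image of the sector, together with zero, contains a neighborhood of $[0,1-\vartheta]$. Thus $\mathcal P_z$ is analytic and contractive on a fixed open rectangle $U$ around this interval, symmetric about the real axis.

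Let $\varphi$ map the unit disk conformally onto $U$, with $\varphi(0)=0$ and $\varphi'(0)>0$. It has real Taylor coefficients, and $\varphi(a)=1-\vartheta$ for some $a\in(0,1)$. By Cauchy's estimate, every Taylor coefficient of $z\mapsto\mathcal P_{\varphi(z)}$ has norm at most one. The constant coefficient is $\Pi_0$, and the $k$th is a real combination of $\Pi_1,\dots,\Pi_k$.

Let $T$ be the Taylor polynomial of degree $D$ evaluated at $a$. Its error is at most $a^{D+1}/(1-a)$. Applying this bound to a single harmonic bounds $\tau_k$. □

Replacing $\mathcal P$ by $T$ in (5) defines $L(O)=\mathbb E_\xi\prod_i(T\nu_i)(O_i\xi_i)$.

**Lemma 11.** *If $D\le d/C$, then $\mathbb E_Q(L-1)^2=o(1)$.*

*Proof.* Let $\mathcal H_k$ be the degree-$k$ harmonics on $S^{n-1}$, with $1\le k\le n/16$. Multilinear monomials are harmonic, so $\dim\mathcal H_k\ge(n/k)^k$. We first show that

$$\|\Pi_k\nu\|_2^2\le(Cn/k)^{k/4}.\tag{8}$$

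The law $\nu$ arises from that of $\sigma/\sqrt n$ through a rotation-equivariant Markov kernel. Such a kernel acts on $\mathcal H_k$ by a scalar of modulus at most one. It therefore suffices to bound $\mathbb Ef(\sigma/\sqrt n)$ for $f\in\mathcal H_k$ of unit norm.

The homogeneous extension of $f$ lies in the $k$th Hermite space. Write it as $\sum_{|\gamma|=k}f_\gamma\prod_jh_{\gamma_j}(x_j)$, using normalized Hermite polynomials. Then $\sum_\gamma f_\gamma^2=\mathbb E\|g\|^{2k}\le(3n)^k$.

The numbers $e_m=\mathbb Eh_m(\sigma_1)$ vanish for $m=1,2,3$. Mehler's formula shows that $\sum_me_m^22^{-m}$ is finite, so $\sum_me_m^2z^m\le1+Cz^4$ for $0\le z\le1/2$. Cauchy–Schwarz gives

$$|\mathbb Ef(\sigma/\sqrt n)|^2\le3^k\sum_{|\gamma|=k}\prod_je_{\gamma_j}^2\le3^kz^{-k}e^{Cnz^4}.$$

Taking $z=(k/n)^{1/4}$ proves (8).

Let $Z_k(\xi,\xi')$ be the kernel of $\Pi_k$. For independent uniform arguments, $\|Z_k\|_2^2=\dim\mathcal H_k$. Gaussian hypercontractivity, applied to homogeneous extensions, gives $\|Z_k\|_q\le(q-1)^{k/2}\|Z_k\|_2$ for $q\ge2$. By Schur orthogonality, harmonics of different degrees are uncorrelated under Haar rotation, and

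$$\mathbb E_O[f(O\xi)f(O\xi')]=\frac{\|f\|_2^2}{\dim\mathcal H_k}Z_k(\xi,\xi')\qquad(f\in\mathcal H_k).$$

Expand $L$ over degree arrays $\mathbf k=(k_{il})$, and let $\xi'$ be an independent copy of $\xi$. Then

$$\mathbb E_Q(L-1)^2\le C\sum_{\mathbf k\ne0,\ k_{il}\le D}\ \prod_{i,l}\frac{\|\Pi_{k_{il}}\nu\|_2^2}{\dim\mathcal H_{k_{il}}}\cdot\mathbb E\prod_{i,l}|Z_{k_{il}}(\xi_{il},\xi'_{il})| .$$

Apply Hölder's inequality with $q=GJ$, which uses only the uniform marginals of $\xi$. A factor of degree $k$ contributes at most $(Cn/k)^{k/4}q^{k/2}(k/n)^{k/2}\le(Ck/d)^{k/4}$. Hence

$$\mathbb E_Q(L-1)^2\le C\Big[\Big(1+\sum_{k=1}^D(Ck/d)^{k/4}\Big)^{GJ}-1\Big].$$

When $CD/d\le1/2$, this tends to zero by dominated convergence. □

### C.3 Proof of Proposition 8

For a small constant $\epsilon>0$, set

$$s=\epsilon d,\qquad D=\lceil\epsilon^{5/4}d\rceil,\qquad r=\lceil\epsilon^{3/2}d\rceil,\qquad b=\epsilon^3d^2,\qquad c=\epsilon^3/2 .$$

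Then $\Lambda\le C\epsilon^{3/2}d$. The sets with $Q(R)<e^{-b}$ have total $Q$-mass at most $e^{-b/2}$.

Fix any other set $R=\prod_iR_i$, so that $Q_i(R_i)\ge e^{-b}$ for all $i$. Put $h_i=f_i\mathbf 1\{f_i\le2e^\Lambda\}$. Because $R$ is a product set and $\mathcal P$ is positive,

$$\frac{P(R)}{Q(R)}=\mathbb E\prod_i\mathcal Pf_i(\xi_i)\ge\mathbb E\prod_i\mathcal Ph_i(\xi_i),\qquad\mathbb E_Q[L\mid R]=\mathbb E\prod_iTf_i(\xi_i).\tag{9}$$

The kernel of $T$ is bounded by a constant times the number of harmonics of degree at most $D$, and hence by $(Cd/D)^D$. Lemmas 9 and 10 give

$$\begin{aligned}\|Tf_i-\mathcal Ph_i\|_G&\le\|(T-\mathcal P)h_i\|_G+\|T(f_i-h_i)\|_\infty\\&\le Ce^{\Lambda-c_1D}+2(Cd/D)^De^{b/r-s}=:\Delta .\end{aligned}$$

As $\epsilon\to0$, both $\Lambda/D$ and $D\log(Cd/D)/s$ tend to zero. We may therefore fix $\epsilon$ so that $\Delta e^{G\Lambda}\le e^{-c_2d}$ for some $c_2>0$ and Lemmas 9 and 11 apply.

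Since $0\le\mathcal Ph_i\le2e^\Lambda$, Hölder's inequality gives

$$\Big|\mathbb E\prod_iTf_i(\xi_i)-\mathbb E\prod_i\mathcal Ph_i(\xi_i)\Big|\le G\Delta(2e^\Lambda+\Delta)^{G-1}\le Ce^{-c_2d}.$$

By (9), $P(R)\ge\mathbb E_Q[L\mathbf 1_R]-Ce^{-c_2d}Q(R)$. Summing over the partition yields

$$\sum_R(Q(R)-P(R))_+\le e^{-b/2}+\mathbb E_Q|L-1|+Ce^{-c_2d}=o(1).$$

Both measures have mass one, so the left side is half of $\sum_R|P(R)-Q(R)|$. □

## D Construction of the second fit

### D.1 A random vector with the required variances

Fix $\eta>\eta_\star(\alpha)$. We first choose $\lambda\in[\mu,1/\mu]$ and a positive step function $\psi$ such that

$$\alpha\,\mathbb E(1-\psi(Y))^2<1,\qquad\mathbb E(\lambda\psi(Y)-Y)^2<\eta^2.\tag{10}$$

Start from $\psi(y)=(1-\theta')y/\lambda+\theta'$. If $\alpha>\alpha_c$, use $\lambda$ from (3) and $\theta'$ slightly above $\theta$, so that (10) follows from (4). If $\alpha\le\alpha_c$, use $\lambda=1/\mu$ and a small $\theta'>0$, noting that $\mathbb E(1-\mu Y)^2=1/\alpha_c$. Finally, approximate in $L^2$ by a positive function with $J$ values, each taken with positive probability.

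Let $\delta$ be small. Merge the nodes into $G$ groups, each holding between $\delta d$ and $3\delta d$ rows. Choose coordinates in which $x_\star$ is the last basis vector, and write a Gaussian sensing matrix as $(\Gamma,z)$. Then $y=|z|$ is independent of $\Gamma$. Let $\Gamma_i$ contain the rows of group $i$, and let $B_i$ be the diagonal matrix of its values $\psi(y_j)$.

**Lemma 12.** *For small $\delta$, with high probability there is a matrix $X=X(\Gamma,y)\succeq0$ such that*

$$\operatorname{tr}X=1,\qquad\|X\|\le C/d,\qquad\max_i\|\Gamma_iX\Gamma_i^\top-B_i^2\|\le C\sqrt\delta .$$

*The constant $C$ depends only on $\alpha$ and $\psi$.*

*Proof.* Put $w_j=1/\psi(y_j)-1$, $W=\operatorname{diag}(w_j)$ and

$$\Psi(t)=\alpha\,\mathbb E\frac{w}{1+tw}-\frac1t,\qquad\text{so that}\qquad t^2\Psi'(t)=1-\alpha\,\mathbb E\Big(\frac{tw}{1+tw}\Big)^2 .$$

The last expectation is nondecreasing in $t$ and equals $\mathbb E(1-\psi)^2$ at $t=1$. By (10), $\Psi$ is strictly increasing on $(0,t_0]$ for some $t_0>1$ with $1+t_0w>0$.

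Define $N=\Gamma^\top W\Gamma/d-\Psi(1)I$, and let $N_i$ be the same matrix with group $i$ omitted. Apply Lemma 6 at $t_0$. For small $\delta$, with high probability the spectra of $N$ and of every $N_i$ lie in an interval $[1/C,C]$ independent of $\delta$.

By Silverstein & Bai (1995), the empirical spectrum of $\Gamma^\top W\Gamma/d$ converges to a law whose Stieltjes transform satisfies $\Psi(m(x))=x$. On $(-\infty,\Psi(1)]$, which lies below the support, $m$ increases continuously from zero. It cannot reach $1$ before $x=\Psi(1)$. Nor can it be smaller than $1$ there, because $\Psi$ is strictly increasing on $(0,1]$. Therefore $\operatorname{tr}N^{-1}/d\to1$.

The matrix $N-N_i$ has rank at most $3\delta d$. By interlacing, $|\operatorname{tr}N^{-p}-\operatorname{tr}N_i^{-p}|\le C\delta d$ for $p=1,2$. Since $\Gamma_i$ is independent of $N_i$, Gaussian quadratic-form concentration over a net gives, with high probability,

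$$\big\|\Gamma_iN_i^{-p}\Gamma_i^\top-(\operatorname{tr}N^{-p})I\big\|\le C\sqrt\delta\,d,\qquad p=1,2.\tag{11}$$

Let $W_i$ be the block of $W$ for group $i$. Direct multiplication verifies

$$N^{-1}\Gamma_i^\top=N_i^{-1}\Gamma_i^\top\big(I+W_i\Gamma_iN_i^{-1}\Gamma_i^\top/d\big)^{-1}.$$

By (11) with $p=1$, the last factor is within $C\sqrt\delta$ of $(I+W_i)^{-1}=B_i$. The case $p=2$ now proves the lemma for $X=N^{-2}/\operatorname{tr}N^{-2}$. □

### D.2 Proof of Theorems 2 and 1(a)

Divide each group into $J$ classes according to the value of $\psi(y_j)$. With high probability, Lemma 12 holds and all class sizes $n_{il}$ lie in $[c_0d,d]$ for some $c_0>0$. Condition on such a pair $(\Gamma,z)$. On the exceptional event, use Haar rotations below.

Draw $v\sim\mathcal N(0,X)$ and put $C_i=\Gamma_iX\Gamma_i^\top$. Each vector $g_i=C_i^{-1/2}\Gamma_iv$ is standard Gaussian. The directions of its $J$ class blocks therefore form a uniform point $\xi_i\in\Omega_i$. The points $\xi_i$ are dependent, as Proposition 8 allows.

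Draw the rotations from $P$, assemble them into a block-diagonal matrix $O$, and set

$$A=(O\Gamma,z),\qquad x'=(\lambda v,0).$$

Then $|Ax_\star|=y$ and $x'\perp x_\star$. Since $\operatorname{tr}X=1$ and $\|X\|\le C/d$, we have $\|x'\|\to\lambda\in(1/2,2)$ in probability.

**The vector $x'$ fits.** The matrix $B_i$ is bounded below, so Lemma 12 gives $\|C_i^{1/2}-B_i\|\le C\sqrt\delta$. It is constant on each class and thus commutes with $O_i$. Hence

$$\|O_i\Gamma_iv-B_iO_ig_i\|\le C\sqrt\delta\,\|g_i\| .$$

The class blocks of $O_ig_i$ are $(1+o_{\mathbb P}(1))\sqrt{n_{il}}\,\zeta_{il}$. Using (6) and the law of large numbers,

$$\operatorname{res}(x')\le\big(\mathbb E(\lambda\psi(Y)-Y)^2\big)^{1/2}+C(\sqrt\delta+\sqrt\vartheta)+o_{\mathbb P}(1).$$

Here $C$ depends only on $\alpha$ and $\psi$. By (10), small $\delta$ and $\vartheta$ make the right side less than $\eta$ with high probability. This proves (i).

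**The change is hidden.** If $O$ is drawn from $Q$ instead, then $(O\Gamma,z)$ is exactly Gaussian, because the classes depend only on $z$. Fix $(\Gamma,z)$ and all coins of a protocol. The input of group $i$ is now a function of $O_i$ alone. A protocol with $B$ bits therefore partitions the rotations into at most $2^B$ product sets.

The number of groups is at most $2\alpha/\delta$, so Proposition 8 supplies one constant $c>0$ for all admissible partitions. For $B\le cd^2$, the conditional transcript laws are within total variation $o(1)$, uniformly. Averaging over $(\Gamma,z)$ and the coins proves (ii), and hence Theorem 2.

Finally, run an $(\eta,0)$-certifier with $u=x_\star$. It accepts Gaussian data with probability at least $2/3$. By (i) and soundness, it accepts the constructed data with probability at most $1/3+o(1)$. By (ii), it must use more than $cd^2$ bits, which proves Theorem 1(a). □
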